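# The Exact Minimax Regret of Derivative-free Online Optimization under Higher Order Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online minimization of $\alpha$-strongly convex losses of Hölder smoothness $\beta>2$ on $\mathbb R^d$, when each of the $T$ rounds provides two noisy function values. Akhavan, Pontil and Tsybakov bounded the regret of a kernel-based projected gradient method in this setting and asked for lower bounds. We determine the minimax regret against an adaptive environment up to a factor $1+o(1)$, for every $\beta>2$, as $d\to\infty$ and $T/d^2\to\infty$. The constant combines an explicit Beta integral with the value of an optimal recovery problem in dimension three. The projected gradient method attains it, with a suitable kernel and a step size that first decreases and then increases. In the lower bound, the environment holds a Gaussian secret and discloses it on a prescribed schedule, whichever directions the learner explores. The result also gives the exact price of adversarial noise relative to Gaussian noise.

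## 1 Introduction

This paper is about online convex optimization with noisy zero-order feedback. At round $t$ a learner plays a point $x_t$ of a convex set $\Theta\subset\mathbb R^d$, pays $f_t(x_t)$, and receives noisy values of $f_t$ at two points of its choice. The losses are strongly convex and have smoothness $\beta>2$.

The standard way to use this smoothness is to weight a random finite difference by a kernel. The idea is due to Polyak and Tsybakov [14], and its spherical form to Bach and Perchet [4]. Algorithm 1 is their method, except that the radius $r_t$ may have any distribution.

> **Algorithm 1** (Zero-order projected gradient)
>
> **Requires** a distribution $\pi$ on $\mathbb R$, a kernel $K$, numbers $\eta_t,h_t>0$, and $x_1\in\Theta$.
>
> **For** $t=1,\dots,T$:
>
> 1. Draw independently $r_t\sim\pi$ and $\zeta_t$ uniform on the unit sphere. Observe $y_t=f_t(x_t+h_tr_t\zeta_t)+\xi_t$ and $y_t'=f_t(x_t-h_tr_t\zeta_t)+\xi_t'$.
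> 2. Set $\hat g_t=\frac{d}{2h_t}(y_t-y_t')K(r_t)\zeta_t$.
> 3. Set $x_{t+1}=\mathrm{Proj}_\Theta(x_t-\eta_t\hat g_t)$.

Akhavan, Pontil and Tsybakov [1] proved that this method has regret $O(d^2T^{1/\beta}/\alpha)$, even under adversarial noise. They pointed out that the bound holds for losses that change with $t$, and left lower bounds on the regret as an open problem. Later work settles the order of magnitude, which is $d^{2-2/\beta}T^{1/\beta}/\alpha$ [2, 11, 18]. Two questions remain.

(a) What is the smallest constant in front of this rate that any strategy can achieve?

(b) Does Algorithm 1 achieve it, or can one gain by using memory, nonlinear estimators or adaptively chosen directions?

**Contributions.** Let $L$ be the Hölder constant. Let $s^2=\sigma^2/2$ for independent $\mathcal N(0,\sigma^2)$ noise, and $s^2=\sigma^2$ for adversarial noise with second moment at most $\sigma^2$. We prove that, as $d\to\infty$ and $T/d^2\to\infty$, the minimax regret against an adaptive environment satisfies

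$$
\mathcal R^*_{d,T}\sim \frac{(\beta+1)^2}{2\beta}\,
\mathrm B\Big(\frac{\beta}{\beta-1},\frac{\beta}{\beta-1}\Big)^{\frac{\beta-1}{\beta}}\,\omega_\beta^2\;
\frac{L^{2/\beta}(d^2s^2)^{\frac{\beta-1}{\beta}}\,T^{1/\beta}}{\alpha}. \tag{1}
$$

Here $\mathrm B$ is the Beta function and $\omega_\beta$ is defined in (2). In more detail:

**i)** The lower bound in (1), which is the main result, holds for all randomized sequential strategies with unrestricted queries.

**ii)** Algorithm 1 attains (1), so no other method improves on it to first order.

**iii)** Adversarial noise multiplies the minimax regret by $2^{(\beta-1)/\beta}+o(1)$.

**iv)** The constant in (1) is equivalent to $\beta^3/(2e^2)$ as $\beta\to\infty$ along the integers.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $H_+$ for the positive part of a symmetric matrix. Throughout, $d\ge3$ and
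$$
p=\frac{\beta-1}{\beta},\quad q=\frac1\beta,\quad B_\beta=\mathrm B\Big(\frac1p,\frac1p\Big),\quad V_\beta=\frac{(\beta+1)^2}{2\beta}B_\beta^{\,p},\quad \Psi_{d,T}=\frac{L^{2q}(d^2s^2)^pT^q}{\alpha}.
$$
Thus (1) reads $\mathcal R^*_{d,T}\sim V_\beta\,\omega_\beta^2\,\Psi_{d,T}$. The letters $C,c$ denote positive constants that do not depend on $d$, $T$, $t$ or the strategy.

**Organization.** Section 2 defines the problem and the kernel. Sections 3 and 4 give the upper and lower bounds. Section 5 discusses earlier work and the scope of the result. Complete proofs are in the appendices.

## 2 Preliminaries

Fix $\beta>2$, $\alpha,L,\sigma>0$ and $\bar L,G>\alpha$, and let $\Theta$ be the closed unit ball. Let $\ell\ge2$ be the largest integer smaller than $\beta$. For an $\ell$ times differentiable $f$, let $\mathsf T_xf$ be its Taylor polynomial of degree $\ell$ at $x$, and put
$$
[f]=\sup_{x\ne z}\frac{|f(z)-\mathsf T_xf(z)|}{\|z-x\|^\beta}.
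$$
The condition $[f]\le L$ is the Hölder condition of [1]. We impose it on the whole space because queries may leave $\Theta$. Let $\mathcal F$ be the class of functions on $\mathbb R^d$ with
$$
[f]\le L,\qquad \alpha I\preceq\nabla^2f\preceq\bar LI,\qquad \max_{x\in\Theta}\|\nabla f(x)\|\le G .
$$

At round $t$ the environment chooses $f_t\in\mathcal F$. It may use its own randomization and the plays, queries and answers of earlier rounds. The learner plays $x_t\in\Theta$, queries $z_t\in\mathbb R^d$ and sees $y_t=f_t(z_t)+\xi_t$. It then queries $z_t'\in\mathbb R^d$ and sees $y_t'=f_t(z_t')+\xi_t'$. Each of its choices may depend on everything it has seen and on its own randomization.

**Assumption 2.1.** The randomization drawn by the learner at round $t$ is independent of the past and of $(f_t,\xi_t,\xi_t')$, taken jointly. Moreover, one of the following holds.

- **(G)** The noises are independent $\mathcal N(0,\sigma^2)$ variables, drawn afresh at each query. We put $s^2=\sigma^2/2$.
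- **(A)** The environment chooses $\xi_t,\xi_t'$ together with $f_t$, subject only to $\mathbb E\xi_t^2\le\sigma^2$ and $\mathbb E(\xi_t')^2\le\sigma^2$. We put $s^2=\sigma^2$.

Model (A) is the adversarial noise of [1]. With the regret defined as in that paper, the minimax regret is
$$
\mathcal R^*_{d,T}=\inf_{\text{strategies}}\ \sup_{\text{environments}}\ \sup_{x\in\Theta}\ \sum_{t=1}^T\mathbb E\,[f_t(x_t)-f_t(x)].
$$

We now define $\omega_\beta$. Let $\mathcal G$ be the linear space of functions $g(u,v)$ on $\mathbb R\times\mathbb R^2$ that are odd in $u$, depend on $v$ only through $\|v\|$, and have $[g]<\infty$. Put
$$
\psi_g(\rho)=\partial_ug(0,\rho,0),\qquad \varepsilon(g)=\sup_{\rho>0}\rho\,|\psi_g(\rho)|,
$$
$$
\omega_\beta=\sup\{\psi_g(0):\ g\in\mathcal G,\ [g]\le1,\ \varepsilon(g)\le1\}. \tag{2}
$$
To interpret this, think of $u$ as the coordinate along an unknown gradient. In high dimension a query at distance $\rho$ is almost orthogonal to that gradient, so it measures the slope $\psi_g(\rho)$ with a signal proportional to $\rho\psi_g(\rho)$. Problem (2) asks for the largest gradient whose signal is small at every distance.

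The kernel comes from the dual problem.

**Lemma 2.2.** *We have $0<\omega_\beta<\infty$. For every $\delta>0$ there are distinct $\rho_1,\dots,\rho_n>0$ and $c\in\mathbb R^n$ such that $\|c\|_1\le(1+\delta)p\,\omega_\beta$ and*
$$
\Big|\psi_g(0)-\sum_{j=1}^nc_j\rho_j\psi_g(\rho_j)\Big|\le(1+\delta)q\,\omega_\beta[g]\qquad\text{for all }g\in\mathcal G. \tag{3}
$$

In Algorithm 1 we take
$$
\pi(\{\rho_j\})=|c_j|/\|c\|_1,\qquad K(\rho_j)=\|c\|_1\,\mathrm{sign}(c_j). \tag{4}
$$
This choice depends only on $\beta$ and $\delta$. The next lemma bounds the bias and the second moment of the resulting estimator.

**Lemma 2.3.** *Under Assumption 2.1, Algorithm 1 with (4) satisfies*
$$
\big\|\mathbb E[\hat g_t\mid x_t,f_t]-\nabla f_t(x_t)\big\|\le\big((1+\delta)q\,\omega_\beta+Cd^{-1/2}\big)Lh_t^{\beta-1},
$$
$$
\mathbb E\|\hat g_t\|^2\le(1+\delta)^2p^2\omega_\beta^2\,\frac{d^2s^2}{h_t^2}+Cd\,(1+h_t^2).
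$$

We have no closed form for $\omega_\beta$. The following bounds give its growth, and they imply contribution iv) because $V_\beta\sim\beta/2$.

**Lemma 2.4.** *For every integer $\beta\ge3$,*
$$
(\beta!)^{1/\beta}\le\omega_\beta\le\beta^{2/\beta}(1+2/\beta)^2(\beta!)^{1/\beta}.
$$

## 3 Upper bound

Let $w:[0,1]\to[0,1]$ be the quantile function of the $\mathrm{Beta}(1/p,1/p)$ distribution, and put
$$
S(\tau)=\frac{\beta-1}{(\beta+1)B_\beta}\,w(\tau)^{1/p}\,(1-w(\tau))^{1/p-1}. \tag{5}
$$
With $S_t=\alpha(T+1)S\big(\frac{t}{T+1}\big)$ and $\gamma_t=\alpha-(S_t-S_{t-1})$, we choose
$$
\eta_t=\frac1{S_t},\qquad h_t=\Big(\frac{(\beta-1)d^2s^2\gamma_t}{L^2S_t}\Big)^{\frac1{2\beta}}. \tag{6}
$$

**Theorem 3.1 (Upper bound).** *Let Assumption 2.1 hold and fix $\delta>0$. If $d\to\infty$ and $T\ge d^2$, then Algorithm 1 with (4) and (6) satisfies*
$$
\sum_{t=1}^T\mathbb E[f_t(x_t)-f_t(x)]\le\big((1+\delta)^2+o(1)\big)V_\beta\,\omega_\beta^2\,\Psi_{d,T},
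$$
*uniformly over environments and $x\in\Theta$.*

**Proof sketch.** Each round supplies curvature $\alpha$. The part $S_t-S_{t-1}$ pays for the change of step size, and the remaining part $\gamma_t$ absorbs the bias. After optimizing $h_t$, the regret bound is asymptotically $(1+\delta)^2U(S)\,\omega_\beta^2\Psi_{d,T}$, where
$$
U(S)=\frac{p^pq^q}{2}\int_0^1S^{-p}(1-S')^{-q}\,d\tau. \tag{7}
$$
The function (5) has $U(S)=V_\beta$. The details are in Appendix B. ∎

The step size (6) starts as $(\beta+1)/(\beta\alpha t)$ and begins to increase when $w(t/T)$ reaches $\beta/(\beta+1)$. Step sizes proportional to $1/t$ correspond to linear functions $S$, for which the smallest value of (7) is $\beta/2$. For $\beta=3$ this is $1.5$, whereas $V_3=\frac23\pi^{2/3}\approx1.43$.

## 4 Lower bound

**Theorem 4.1 (Lower bound).** *Under either model of Assumption 2.1, if $d\to\infty$ and $T/d^2\to\infty$, then*
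$$
\liminf\ \mathcal R^*_{d,T}/\Psi_{d,T}\ \ge\ V_\beta\,\omega_\beta^2 .
$$

Since $\delta$ is arbitrary in Theorem 3.1, the two theorems prove (1). The condition $T/d^2\to\infty$ is equivalent to $\Psi_{d,T}=o(T)$.

**Proof sketch.** The environment draws a Gaussian comparator $X$ and tracks its posterior mean $m_t$. The loss $f_t$ is a quadratic centered at $m_t$, minus a rescaled near-maximizer of (2) whose axis is a linear image of $X-m_t$. Given the past, this axis is centered and spread over many directions. Hence all queries are nearly orthogonal to it, and the whole experiment is within $O(d^{-1/2})$ of a linear Gaussian one in total variation.

Suppose that the rescaled posterior covariance stays close to $\lambda(t/T)I$ for a decreasing function $\lambda$. Then the regret is asymptotically at least $W(\lambda)\,\omega_\beta^2\Psi_{d,T}$, where
$$
W(\lambda)=\int_0^1\Big[\Big(\frac{-\lambda'}{\lambda}\Big)^{p/2}\sqrt\lambda-\frac\lambda2\Big]d\tau. \tag{8}
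$$
One can make $W(\lambda)$ arbitrarily close to $V_\beta$.

The difficulty is that the learner may concentrate its queries on a subspace and get ahead of the schedule there. The environment responds by weakening the gradient in that subspace and strengthening it elsewhere. This makes the gradient longer, which forces a wider probe function and so discloses more. The next lemma shows that the response still succeeds. In it, $D$ is the learner's lead, $M$ is the reweighting, and $\nu$ is the factor by which the squared length of the gradient grows. The details are in Appendix B. ∎

**Lemma 4.2.** *For every positive semidefinite $d\times d$ matrix $D$ there is a symmetric matrix $M=M(D)$ such that, with $\nu=\mathrm{tr}(M^2)/d$,*
$$
0\prec M\preceq2I,\qquad \mathrm{tr}\,M=d,\qquad 1\le\nu\le2,\qquad \nu\,MDM\preceq\frac{\mathrm{tr}\,D}{d}\,I .
$$

## 5 Discussion and related work

For a single function, the optimal exponent of $T$ in the optimization error was found in [14]. The dimension factor $d^2$ of [1] was reduced to $d^{2-1/\beta}$ in [12], and to $d^{2-2/\beta}$ in [2] under a Hölder condition on the highest derivative. Zhang et al. [18] and Loginov et al. [11] recently proved matching lower bounds. By averaging the plays, these also give the order of the regret. Their bounds match up to constants that depend on $\beta$. An exact constant is known for the optimization error of quadratic functions queried on a ball [17].

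The closest construction is that of [18], where a linear form is multiplied by a radial cutoff and information is summed over coordinates. Such probes correspond to the functions $u\,\psi(\|(u,v)\|)$ in $\mathcal G$. Matching the upper bound calls for arbitrary elements of $\mathcal G$, which are close to linear in the hidden direction only near the hyperplane orthogonal to it. Recentering at every round is what lets us use them.

Several ingredients are borrowed. Gaussian priors that concentrate on the boundary of a class go back to Pinsker [13]. Exact constants on Hölder classes in nonparametric estimation, and their expression through optimal recovery, are due to Korostelev [9] and Donoho [8]. There too the constant is in general the value of an extremal problem. Signalling the current estimation error of a Gaussian secret is the device of Schalkwijk and Kailath [15], and releasing it on an optimized schedule is modelled on Kyle's insider [10]. The covariance is kept on schedule by Blackwell's approachability argument [7], whose one-step condition is supplied by Lemma 4.2. The upper bound follows the scheme of [1, 6] and uses the Poincaré inequality as in [2].

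The lower bound needs losses that react to earlier rounds. For a single function, or a sequence fixed in advance, Theorem 3.1 still holds, but we do not claim that its constant is optimal. We also do not treat fixed $d$, the case $\beta=2$, or the regret with the supremum over $x$ inside the expectation.

# Supplementary material

Appendix A proves the lemmas stated above and two more. Appendix B proves the theorems.

## A Auxiliary results

We use one standard fact repeatedly. For $g$ on $\mathbb R^3$ and $0\le j\le\ell$,
$$
\|D^jg(z)-D^j(\mathsf T_xg)(z)\|\le C[g]\,\|z-x\|^{\beta-j}. \tag{9}
$$
Indeed, the polynomial $\mathsf T_zg-\mathsf T_xg$ is bounded by $(1+2^\beta)[g]\|z-x\|^\beta$ on the ball of radius $\|z-x\|$ around $z$. Rescaling and equivalence of norms on polynomials of degree at most $\ell$ give (9). In particular, $D^\ell g$ is Hölder continuous with exponent $\beta-\ell$.

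**Proof of Lemma 2.2.** By (9), $\psi_g(\rho)$ is within $C[g]|\rho|^{\beta-1}$ of its Taylor polynomial of degree $\ell-1$ at zero. Therefore:

$(*)$ Bounds on $[g]$ and on $|\psi_g|$ at $\ell$ fixed distinct points bound all coefficients of this polynomial.

This gives $\omega_\beta<\infty$. A small multiple of $u$ times a smooth radial bump shows that $\omega_\beta>0$.

Replacing $g$ by $a\,g(\cdot/h)$ multiplies $[g]$, $\varepsilon(g)$ and $\psi_g(0)$ by $ah^{-\beta}$, $a$ and $a/h$, respectively. So whenever $\varepsilon(g)<\infty$,
$$
|\psi_g(0)|\le\omega_\beta\,\varepsilon(g)^p[g]^q\le\omega_\beta\big(p\,\varepsilon(g)+q[g]\big). \tag{10}
$$

Enumerate the positive rationals as $\rho_1,\rho_2,\dots$ and put $\varepsilon_n(g)=\max_{j\le n}\rho_j|\psi_g(\rho_j)|$. Let $N_1=(1+\delta)p\,\omega_\beta$ and $N_2=(1+\delta)q\,\omega_\beta$. We claim that for some $n$,
$$
|\psi_g(0)|\le N_1\varepsilon_n(g)+N_2[g]\qquad\text{for all }g\in\mathcal G. \tag{11}
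$$

Otherwise there are $g_n\in\mathcal G$ with $\psi_{g_n}(0)=1>N_1\varepsilon_n(g_n)+N_2[g_n]$. By symmetry, $\mathsf T_0g_n$ is a combination of terms $u^i\|v\|^{2j}$ with $i$ odd. Subtract from $g_n$ the terms with $i\ge3$, which changes neither $[g_n]$ nor $\psi_{g_n}$. For $n\ge\ell$ the remaining coefficients are bounded, by $(*)$.

By (9) and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly, with its derivatives up to order $\ell$, to some $g\in\mathcal G$. Then $\psi_g(0)=1$ and $N_1\varepsilon_m(g)+N_2[g]\le1$ for every $m$. Since $\psi_g$ is continuous, $N_1\varepsilon(g)+N_2[g]\le1$. This contradicts (10) and proves (11).

Equip $\mathbb R^n\times\mathcal G$ with the seminorm $(a,g)\mapsto N_1\|a\|_\infty+N_2[g]$. On the subspace of pairs $\big((\rho_j\psi_g(\rho_j))_{j\le n},g\big)$, it dominates the linear functional $\psi_g(0)$. A Hahn–Banach extension of this functional has the form $\langle c,a\rangle+\mathcal L(g)$, with $\|c\|_1\le N_1$ and $|\mathcal L(g)|\le N_2[g]$. This is (3). ∎

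**Proof of Lemma 2.3.** *Bias.* The noise does not contribute to the mean, since $\zeta_t$ is centered and independent of the other variables. Put $f(z)=f_t(x_t+h_tz)/h_t$, so that $[f]\le Lh_t^{\beta-1}$. The bias equals
$$
b(f)=d\sum_jc_j\,\mathbb E[f(\rho_j\zeta)\zeta]-\nabla f(0).
$$

Applying (3) to $u\|v\|^{k-1}$ gives $\sum_jc_j\rho_j^k=\mathbf 1\{k=1\}$ for odd $k\le\ell$. Even functions contribute nothing to $b$, and $\mathbb E\zeta\zeta^\top=I/d$. So $b$ vanishes on polynomials of degree at most $\ell$, and we may assume $\mathsf T_0f=0$.

Choose coordinates in which $b(f)$ lies along the first axis. Let $F(u,v)$ be the average of $\frac12(f(u,Ov)-f(-u,Ov))$ over orthogonal maps $O$ of $\mathbb R^{d-1}$. Let $g$ be the restriction of $F$ to the first three coordinates. Then $g\in\mathcal G$, $[g]\le[f]$ and $\mathsf T_0g=0$. Replacing $f$ by $F$ does not change the first coordinate of $b$. With $(\tilde u,\tilde v)$ uniform in the unit ball of $\mathbb R\times\mathbb R^{d-1}$, the divergence theorem gives
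$$
\|b(f)\|=\Big|\sum_jc_j\rho_j\,\mathbb E\,\partial_ug(\rho_j\tilde u,\rho_j\|\tilde v\|,0)\Big|.
$$

By (9), $\partial_ug$ is $C[f]$-Lipschitz on the ball of radius $\max_j\rho_j$. Moreover,
$$
\mathbb E\big(|\tilde u|+1-\|\tilde v\|\big)\le(d+2)^{-1/2}+3/(d+2).
$$
So the $j$th expectation is within $C[f]d^{-1/2}$ of $\psi_g(\rho_j)$. Since $\psi_g(0)=0$, the bias bound follows from (3).

*Second moment.* Condition on all variables up to round $t$ except $\zeta_t$. The function
$$
\varphi(\zeta)=f_t(x_t+h_tr_t\zeta)-f_t(x_t-h_tr_t\zeta)
$$
is odd, and its gradient on the sphere has norm at most $2h_tr_t(G+\bar Lh_tr_t)$. The Poincaré inequality on the sphere, $\mathrm{Var}\,\varphi\le\mathbb E\|\nabla\varphi\|^2/(d-1)$, gives $\mathbb E\varphi^2\le Ch_t^2(1+h_t^2)/d$.

The cross term between $\varphi$ and the noise vanishes, and $\mathbb E(\xi_t-\xi_t')^2\le4s^2$ in both models. Hence
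$$
\mathbb E\|\hat g_t\|^2\le\frac{d^2\|c\|_1^2}{4h_t^2}\big(4s^2+\mathbb E\varphi^2\big),
$$
which proves the second bound. ∎

**Lemma A.1.** *The supremum in (2) is unchanged if $g$ is required to be infinitely differentiable with compact support.*

**Proof.** Let $g$ satisfy the constraints of (2). Constants in this proof may depend on $g$. Let $\chi:\mathbb R^3\to[0,1]$ be smooth and radial, equal to 1 on the unit ball and to 0 outside the ball of radius 2. For $R\ge1$ put $g_R=g\,\chi(\cdot/R)$.

By (9), $\|D^jg(x)\|\le C(1+\|x\|)^{\beta-j}$ for $j\le\ell$. So on the ball of radius 3, the functions $R^{-\beta}g(R\,\cdot)$ have uniformly bounded derivatives up to order $\ell$, and uniformly Hölder derivatives of order $\ell$. The Leibniz rule and Taylor's formula give $[g_R]\le C_0$ for all $R\ge1$.

We claim that, for a sufficiently large $b>2$ that does not depend on $R$,
$$
|g_R(z)-\mathsf T_xg_R(z)|\le\|z-x\|^\beta\qquad\text{if }\|x\|,\|z\|\notin[R,bR]. \tag{12}
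$$
If both norms are below $R$, the remainder is that of $g$. If both exceed $bR$, it is zero. In the remaining case $\|z-x\|\ge(b-1)R$, and the remainder is either $g(z)$ with $\|z\|<R$, or $-\mathsf T_xg(z)$ with $\|x\|<R$. Its absolute value is then at most
$$
C\sum_{j=0}^{\ell}R^{\beta-j}\|z-x\|^j\le C(b-1)^{\ell-\beta}\|z-x\|^\beta .
$$
This proves (12).

Now let $R_i=(2b)^i$ and $\bar g=\frac1n\sum_{i=1}^ng_{R_i}$. The intervals $[R_i,bR_i]$ are disjoint, so for each pair $x,z$ the bound (12) applies to all but two indices. Hence $[\bar g]\le1+2C_0/n$. Also $\bar g\in\mathcal G$ has compact support, $|\psi_{\bar g}|\le|\psi_g|$, and $\psi_{\bar g}(0)=\psi_g(0)$.

Finally, convolve $\bar g$ with a smooth radial probability density of small support. This preserves the symmetries and does not increase $[\cdot]$. It changes $\psi(0)$ and $\varepsilon$ arbitrarily little, because the gradients converge uniformly and the supports stay bounded. Dividing by a number close to 1 restores the constraints. ∎

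**Proof of Lemma 2.4.** We use two classical results, both in [3].

- *Bernstein's inequality.* An entire function $F$ of exponential type at most $\kappa$ satisfies $\sup_{\mathbb R}|F'|\le\kappa\sup_{\mathbb R}|F|$.
- *The Favard–Akhiezer–Krein theorem.* A bounded function $\psi$ on $\mathbb R$ with $|\psi^{(n)}|\le H$ is within uniform distance $\frac\pi2H\kappa^{-n}$ of some such $F$.

For the lower bound, take $g(z)=u\sin\|z\|/\|z\|$ with $z=(u,v)$. On each line it is bounded by 1 and extends to an entire function of type at most 1. So $[g]\le1/\beta!$, while $\varepsilon(g)=\psi_g(0)=1$. Now apply (10).

For the upper bound, let $g$ be smooth and compactly supported, with $[g]\le1$ and $\varepsilon(g)\le1$. Its directional derivatives of order $\beta$ are bounded by $\beta!$. A symmetric multilinear form on Euclidean space attains its norm on the diagonal [5], so $|\psi_g^{(\beta-1)}|\le\beta!$.

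Take $\kappa=(\beta^2\beta!)^{1/\beta}$, and $F$ of type at most $\kappa$ with $|F-\psi_g|\le2\kappa/\beta^2$. The function $(\beta/\kappa)F(\rho)\sin(\kappa\rho/\beta)$ has type at most $\kappa(1+1/\beta)$. It is bounded by $1+2/\beta$, and its derivative at zero is $F(0)$. Thus
$$
\psi_g(0)\le\kappa(1+1/\beta)(1+2/\beta)+2\kappa/\beta^2\le\kappa(1+2/\beta)^2 .
$$
Lemma A.1 completes the proof. ∎

**Lemma A.2.**

*(i) The function $S$ in (5) is concave, positive on $(0,1)$ and zero at both endpoints. It satisfies $1-S'\ge1/(\beta+1)$ and $U(S)=V_\beta$.*

*(ii) There are positive functions $\lambda\in C^1[0,1]$ with $\lambda'<0$ and $W(\lambda)$ arbitrarily close to $V_\beta$.*

**Proof.** By the definition of $w$,
$$
w'=B_\beta\,(w(1-w))^{1-1/p},\qquad \int_0^1\frac{d\tau}{w}=\frac{\mathrm B(1/p-1,1/p)}{B_\beta}=\beta+1 .
$$
Differentiating (5) gives $1-S'=\frac{1}{(\beta+1)(1-w)}$, which is increasing. Substitution gives
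$$
p^pq^qS^{-p}(1-S')^{-q}=(1+q)B_\beta^{\,p}/w .
$$
So $U(S)=\frac12(1+q)(\beta+1)B_\beta^{\,p}=V_\beta$, which proves (i).

For (ii), let $\lambda_*=(1+q)^2B_\beta^{\,p}(1-w)/w$ on $(0,1)$. Then $-\lambda_*'/\lambda_*=B_\beta(w(1-w))^{-1/p}$. The first term of the integrand in (8) equals $(1+q)B_\beta^{\,p}/w$, whose integral is $2V_\beta$. Also
$$
\frac12\int_0^1\lambda_*\,d\tau=\frac12(1+q)^2\beta B_\beta^{\,p}=V_\beta .
$$
Hence $W(\lambda_*)=V_\beta$. Since both terms are integrable, the functions $\lambda(\tau)=\lambda_*(a+(1-2a)\tau)$ with $a\downarrow0$ have the required properties. ∎

**Proof of Lemma 4.2.** If $D=0$, take $M=I$. Otherwise rescale $D$ so that $\mathrm{tr}\,D=d$. Let $k_1,\dots,k_d\in(0,2]$ be the eigenvalues of $2(I+D)^{-1}$, and let $m$ be their mean. The mean of $1/k_i$ is 1, so $m\ge1$ by Jensen's inequality. Put
$$
M=\frac2m(I+D)^{-1}.
$$
Then $0\prec M\preceq2I$ and $\mathrm{tr}\,M=d$, and these imply $1\le\nu\le2$.

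For $0<k\le2$,
$$
4k-5+\frac2k-k^2=\frac{(2-k)(k-1)^2}{k}\ge0 .
$$
Averaging over the $k_i$ gives $m^2\nu\le4m-3\le m^4$, so $\nu\le m^2$. Finally,
$$
MDM=\frac{4D(I+D)^{-2}}{m^2}\preceq\frac{I}{m^2}\preceq\frac I\nu. \qquad ∎
$$

## B Proofs

### Proof of Theorem 3.1

By Lemma A.2, $\gamma_t\ge\alpha/(\beta+1)$. Let $b_t$ be the bias bound of Lemma 2.3, and let $n_t=\mathbb E\|x_t-x\|^2$. The projection step gives
$$
\mathbb E\langle\hat g_t,x_t-x\rangle\le\frac{S_t}2(n_t-n_{t+1})+\frac{\mathbb E\|\hat g_t\|^2}{2S_t}.
$$
Combine this with strong convexity and with $b_t\sqrt{n_t}\le\gamma_tn_t/2+b_t^2/(2\gamma_t)$. Since $S_t+\gamma_t-\alpha=S_{t-1}$, we get
$$
\mathbb E[f_t(x_t)-f_t(x)]\le\frac{S_{t-1}n_t-S_tn_{t+1}}2+\frac{\mathbb E\|\hat g_t\|^2}{2S_t}+\frac{b_t^2}{2\gamma_t}.
$$
The first terms telescope, and $S_0=0$. By Lemma 2.3, the regret is at most
$$
\big((1+\delta)^2+o(1)\big)\frac{\omega_\beta^2}2\sum_{t=1}^T\Big(p\cdot\frac{p\,d^2s^2}{h_t^2S_t}+q\cdot\frac{q\,L^2h_t^{2\beta-2}}{\gamma_t}\Big)+Cd\sum_{t=1}^T\frac{1+h_t^2}{S_t}. \tag{13}
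$$

With the choice (6), both fractions in the first sum equal $p^pq^qL^{2q}(d^2s^2)^pS_t^{-p}\gamma_t^{-q}$. Concavity gives $S(\tau)\ge c\min(\tau,1-\tau)$. Also $\gamma_t/\alpha$ is the value of $1-S'$ at a point between $\frac{t-1}{T+1}$ and $\frac t{T+1}$. Therefore
$$
\frac{\alpha}{(T+1)^q}\sum_{t=1}^TS_t^{-p}\gamma_t^{-q}\longrightarrow\int_0^1S^{-p}(1-S')^{-q}\,d\tau ,
$$
where the terms near the endpoints are controlled by the integrable function $C\min(\tau,1-\tau)^{-p}$. By Lemma A.2(i), the first part of (13) is the bound claimed in the theorem.

For the second part, put $t_*=\min(t,T+1-t)$, so that $S_t\ge ct_*$. Concavity and $S_{T+1}=0$ give $S_{t-1}-S_t\le S_t/(T+1-t)$. Hence $\gamma_t/S_t\le C/t_*$ and $h_t^2\le C(d^2/t_*)^q$. The second part of (13) is thus at most $Cd(\log T+d^{2q})$. This is $o(\Psi_{d,T})$, because $\Psi_{d,T}$ is a constant multiple of $d^2(T/d^2)^q$, $T\ge d^2$ and $2q<1$. ∎

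### Proof of Theorem 4.1

**Step 1: reduction and parameters.** We may assume that the noises are independent $\mathcal N(0,2s^2)$. In model (G) this is the assumption. In model (A), the environment draws independent $\mathcal N(0,\sigma^2)$ variables $\xi_t$ and $\bar\xi_t$, sets $\xi_t'=-\xi_t$, and adds the constant $\bar\xi_t$ to $f_t$. This changes neither the regret nor membership in $\mathcal F$, and the effective noises $\bar\xi_t\pm\xi_t$ are independent $\mathcal N(0,2\sigma^2)$.

Fix a strategy, and regard its randomization as a seed drawn at the start. Fix also:

- a positive $\lambda\in C^1[0,1]$ with $\lambda'<0$;
- a number $\delta\in(0,1/2)$ with $\alpha(1+2\delta)<\min(\bar L,G)$;
- by Lemma A.1, a smooth compactly supported $g\in\mathcal G$ with $[g]\le1$, $\varepsilon(g)\le1$ and $\omega:=\psi_g(0)\ge(1-\delta)\omega_\beta$.

Constants may depend on $\lambda,\delta,g$. All $o(1)$ terms are uniform in $t$ and in the strategy, and we take $d$ and $T/d^2$ sufficiently large. Put
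$$
\lambda_t=\lambda\Big(\frac{t-1}T\Big),\qquad \Delta_t=\lambda_t-\lambda_{t+1},
$$
$$
A=\omega\Big(\frac L{1+\delta}\Big)^q\Big(\frac{d^2s^2}T\Big)^{p/2},\qquad a_t=A\Big(\frac{T\Delta_t}{\lambda_t}\Big)^{p/2}.
$$
Then $A\to0$, $\Delta_t\le C/T$ and $cA\le a_t\le CA$.

**Step 2: probe functions.** For a unit vector $e\in\mathbb R^d$, let
$$
g_e(z)=g\big(\langle e,z\rangle,\|z-\langle e,z\rangle e\|,0\big).
$$
This function is smooth, because a smooth function of $(u,\rho)$ that is even in $\rho$ is a smooth function of $(u,\rho^2)$ [16]. Any two points lie in a three-dimensional subspace containing $e$, and on that subspace $g_e$ is an isometric copy of $g$. Hence $[g_e]\le1$ and $\|\nabla^2g_e\|\le C$.

For $h>0$ and $\theta\ne0$, define
$$
\phi_{\theta,h}(z)=\frac{\|\theta\|h}\omega\,g_{\theta/\|\theta\|}(z/h),\qquad \Lambda_h(z)=\frac{\psi_g(\|z\|/h)}{\omega}\,z,
$$
and set $\phi_{0,h}=0$. Then $\phi_{\theta,h}(0)=0$, $\nabla\phi_{\theta,h}(0)=\theta$, and
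$$
[\phi_{\theta,h}]\le\frac{\|\theta\|}{\omega h^{\beta-1}},\qquad \|\nabla^2\phi_{\theta,h}\|\le\frac{C\|\theta\|}h,\qquad \|\Lambda_h(z)\|\le\frac h\omega . \tag{14}
$$

We also need that $\phi_{\theta,h}(z)$ is nearly linear in $\theta$ when $z$ is nearly orthogonal to $\theta$. Since $g$ is odd in $u$, we have $|g(u,\rho,0)-u\psi_g(\rho)|\le C|u|^3$. Since $\psi_g$ is even, $|\psi_g'(\rho)|\le C|\rho|$, and so $|\psi_g(\sqrt{u^2+\rho^2})-\psi_g(\rho)|\le Cu^2$. Both $g(u,\rho,0)$ and $u\psi_g(\sqrt{u^2+\rho^2})$ vanish outside a fixed ball. Therefore
$$
|\phi_{\theta,h}(z)-\langle\theta,\Lambda_h(z)\rangle|\le Ch\,\frac{|\langle\theta,z/\|z\|\rangle|^3}{\|\theta\|^2}\qquad(\theta,z\ne0). \tag{15}
$$
The left side is zero at $z=0$.

**Step 3: the environment.** Draw $Z\sim\mathcal N(0,\lambda_1I)$. The environment maintains a vector $\mu_t$ and a matrix $D_t\succeq0$, starting from $\mu_1=0$ and $D_1=0$. Write
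$$
\Sigma_t=\lambda_tI-D_t,\qquad X=\frac{A}{\alpha\sqrt d}\,Z,\qquad m_t=\frac A{\alpha\sqrt d}\,\mu_t .
$$
Let $\tilde X$ and $\tilde m_t$ be the projections of $X$ and $m_t$ onto the centered ball of radius $R_0=4\sqrt{\lambda_1}A/\alpha$. This ball lies in $\Theta$.

At round $t$, take $M_t=M(D_t)$ and $\nu_t$ from Lemma 4.2, and define $\theta_t$ and $h_t$ by
$$
\theta_t=a_t\sqrt{\lambda_t/d}\;M_t\Sigma_t^{-1}(Z-\mu_t),\qquad \omega Lh_t^{\beta-1}=(1+\delta)a_t\sqrt{\nu_t}.
$$
Let $E_t$ be the event $\big|\|\theta_t\|-a_t\sqrt{\nu_t}\big|\le\delta a_t\sqrt{\nu_t}$, and put $\tilde\theta_t=\theta_t\mathbf 1_{E_t}$. The loss is
$$
f_t(x)=\frac{\alpha(1+\delta)}2\|x-\tilde m_t\|^2-\phi_{\tilde\theta_t,h_t}(x-\tilde m_t).
$$

By (14), $[f_t]\le L$, and the Hessian of the second term has norm at most $Ch_t^{\beta-2}=o(1)$. So
$$
\alpha I\preceq\nabla^2f_t\preceq\alpha(1+2\delta)I,\qquad f_t(\tilde m_t)=0,\qquad \nabla f_t(\tilde m_t)=-\tilde\theta_t. \tag{16}
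$$
Since $\|\tilde m_t\|+\|\tilde\theta_t\|\le CA$, the gradient is bounded by $G$ on $\Theta$. Thus $f_t\in\mathcal F$.

The update of the state refers to a *linear model*, in which the answer to a query $z$ at round $t$ is
$$
\frac{\alpha(1+\delta)}2\|z-\tilde m_t\|^2-\langle\theta_t,\Lambda_{h_t}(z-\tilde m_t)\rangle+\mathcal N(0,2s^2). \tag{17}
$$
After the round, put $k_t=\Lambda_{h_t}(z_t-\tilde m_t)$ and $k_t'=\Lambda_{h_t}(z_t'-\tilde m_t)$, and set
$$
J_t=\frac{a_t^2\lambda_t}{2s^2d}\big(k_tk_t^\top+k_t'k_t'^\top\big),\qquad Q_t=M_tJ_tM_t,\qquad D_{t+1}=(D_t+Q_t-\Delta_tI)_+ .
$$
In model (17), the two answers add $\Sigma_t^{-1}Q_t\Sigma_t^{-1}$ to the precision matrix of $Z$. To bring the precision to $\Sigma_{t+1}^{-1}$, the environment generates an auxiliary observation
$$
N_t=H_t^{1/2}Z+\mathcal N(0,I),\qquad H_t=\Sigma_{t+1}^{-1}-\Sigma_t^{-1}-\Sigma_t^{-1}Q_t\Sigma_t^{-1}.
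$$
It then defines $\mu_{t+1}$ as the posterior mean of $Z$ computed from the prior $\mathcal N(\mu_t,\Sigma_t)$ and the data $(y_t,y_t',N_t)$, treating the answers as if they followed (17).

The next step verifies by induction that $\Sigma_{t+1}\succ0$ and $H_t\succeq0$, so the construction is well defined.

**Step 4: the covariance stays on schedule.** The definitions of $a_t$ and $h_t$ give
$$
\frac{a_t^2h_t^2}{\omega^2}=\nu_t^{1/(\beta-1)}\,\frac{d^2s^2\Delta_t}{\lambda_t}\le\nu_t\,\frac{d^2s^2\Delta_t}{\lambda_t}. \tag{18}
$$
Together with (14), this yields $\mathrm{tr}\,J_t\le\nu_td\Delta_t$, whatever the queries. By Lemma 4.2,
$$
\mathrm{tr}(D_tQ_t)=\mathrm{tr}(M_tD_tM_tJ_t)\le\Delta_t\,\mathrm{tr}\,D_t,\qquad \|Q_t\|_F\le\mathrm{tr}\,Q_t\le8d\Delta_t .
$$
The first inequality says that $D_t$ and $Q_t-\Delta_tI$ have a nonpositive inner product. Taking the positive part does not increase the Frobenius norm, so
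$$
\|D_{t+1}\|_F^2\le\|D_t\|_F^2+\|Q_t-\Delta_tI\|_F^2\le\|D_t\|_F^2+Cd^2/T^2 .
$$
Thus $\|D_t\|\le Cd/\sqrt T=o(1)$ for $t\le T+1$, on every trajectory. In other words,
$$
(1-o(1))\lambda_tI\preceq\Sigma_t\preceq\lambda_tI. \tag{19}
$$

Next, $D_{t+1}\succeq D_t+Q_t-\Delta_tI$ gives
$$
0\prec\Sigma_{t+1}\preceq\Sigma_t-Q_t\preceq\big(\Sigma_t^{-1}+\Sigma_t^{-1}Q_t\Sigma_t^{-1}\big)^{-1}.
$$
The last inequality is $I-P\preceq(I+P)^{-1}$ with $P=\Sigma_t^{-1/2}Q_t\Sigma_t^{-1/2}$. Inverting shows that $H_t\succeq0$.

**Step 5: comparison with the linear model.** Let $\mathbf P$ be the joint law of $Z$, the seed, the answers and the auxiliary observations. Let $\mathbf P_0$ be their law when the answers are generated by (17) and all other rules are unchanged. Write $\mathbf E$ and $\mathbf E_0$ for the expectations. Let $\mathcal H_t$ be generated by the seed and by the answers and auxiliary observations before round $t$.

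Under $\mathbf P_0$, each observation is an affine function of $Z$ plus independent Gaussian noise, with coefficients determined by the seed and earlier observations. By induction, the conditional law of $Z$ given $\mathcal H_t$ is $\mathcal N(\mu_t,\Sigma_t)$. So $\theta_t$ is conditionally a centered Gaussian vector with covariance $\Gamma_t=(a_t^2\lambda_t/d)M_t\Sigma_t^{-1}M_t$. By (19),
$$
\mathrm{tr}\,\Gamma_t=(1+o(1))a_t^2\nu_t,\qquad \|\Gamma_t\|\le CA^2/d. \tag{20}
$$
Gaussian concentration of the norm gives $\mathbf P_0(E_t^c)\le2e^{-cd}$.

Let $e$ be a unit vector determined by $\mathcal H_t$ and $y_t$. This covers the directions from $\tilde m_t$ to $x_t$, $z_t$ and $z_t'$. Given $\mathcal H_t$, split $\theta_t$ into its conditional mean given $y_t$ and a residual. The first part is Gaussian on a line, with variance at most $\|\Gamma_t\|$. The residual is Gaussian and independent of $y_t$, with covariance at most $\Gamma_t$. Hence
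$$
\mathbf E_0\langle\theta_t,e\rangle^6\le CA^6/d^3. \tag{21}
$$

Consider the difference between the mean answers to one query under the two laws. On $E_t$ it is bounded by (15), with $\|\theta_t\|\ge cA$. On $E_t^c$ it is at most $\|\theta_t\|h_t/\omega$. By (18), $A^2h_t^2\le Cd^2/T$. Using (21) on $E_t$ and the Cauchy–Schwarz inequality on $E_t^c$, its mean square under $\mathbf P_0$ is at most
$$
\frac{Cd^2}T\big(d^{-3}+e^{-cd}\big)\le\frac{C}{dT}.
$$
There are $2T$ answers, each with Gaussian noise of variance $2s^2$, and all other conditional laws coincide. The chain rule and Pinsker's inequality give
$$
\mathrm{KL}(\mathbf P_0,\mathbf P)\le C/d,\qquad \mathrm{TV}(\mathbf P_0,\mathbf P)\le Cd^{-1/2}. \tag{22}
$$

**Step 6: the regret.** Let $e_t$ be the direction of $x_t-\tilde m_t$, or a fixed unit vector if this difference is zero. By (16),
$$
f_t(x_t)\ge-\langle\tilde\theta_t,x_t-\tilde m_t\rangle+\frac\alpha2\|x_t-\tilde m_t\|^2\ge-\frac{\langle\tilde\theta_t,e_t\rangle^2}{2\alpha}.
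$$
Bounding $f_t(\tilde X)$ from above by (16), we obtain $f_t(x_t)-f_t(\tilde X)\ge Y_t$, where
$$
Y_t=\langle\tilde\theta_t,\tilde X-\tilde m_t\rangle-\frac{\alpha(1+2\delta)}2\|\tilde X-\tilde m_t\|^2-\frac{\langle\tilde\theta_t,e_t\rangle^2}{2\alpha}.
$$
On every trajectory $|Y_t|\le CA^2$. So (22) gives $\mathbf EY_t=\mathbf E_0Y_t+o(A^2)$.

By (21), the last term of $Y_t$ has $\mathbf P_0$-expectation $O(A^2/d)$. By (19), with $\mathbf P_0$-probability $1-o(1)$ the event $E_t$ holds and both $\|X\|$ and $\|X-m_t\|$ are at most $R_0/2$. On that event the tildes can be removed. The first two terms of $Y_t$ have second moments $O(A^4)$ with or without the tildes, so removing them changes the expectation by $o(A^2)$.

Finally, since $\mathrm{tr}\,M_t=d$ and $\Sigma_t\preceq\lambda_tI$,
$$
\mathbf E_0\langle\theta_t,X-m_t\rangle=\frac{A\,a_t\sqrt{\lambda_t}}\alpha,\qquad \mathbf E_0\|X-m_t\|^2\le\frac{A^2\lambda_t}{\alpha^2}.
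$$
Summing over $t$ and passing from Riemann sums to integrals gives
$$
\sum_{t=1}^T\mathbf E[f_t(x_t)-f_t(\tilde X)]\ge\frac{TA^2}\alpha\Big(W(\lambda)-\delta\int_0^1\lambda\,d\tau-o(1)\Big).
$$

For some value of $Z$, the same bound holds conditionally on that value. Once $Z$ is fixed, Step 3 describes an admissible environment, and $\tilde X$ is a nonrandom point of $\Theta$. The strategy was arbitrary, so the right side is a lower bound on $\mathcal R^*_{d,T}$.

Now $TA^2/\alpha=\omega^2(1+\delta)^{-2q}\Psi_{d,T}$. Letting $\delta\to0$ with $\lambda$ fixed gives
$$
\liminf\ \mathcal R^*_{d,T}/\Psi_{d,T}\ge\omega_\beta^2\,W(\lambda).
$$
Lemma A.2(ii) completes the proof. ∎
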